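# Generic Exactness of the Trace Test for Semidefinite Programming Relaxations of Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pong and Tseng [12] proved that, when distances are exact, a sensor has zero individual trace at an interior solution of the edge-based semidefinite programming (ESDP) relaxation if and only if every solution positions it correctly. They asked whether this holds for the full SDP relaxation of Biswas and Ye. We show that it holds for almost every placement of the sensors and anchors, and that it fails for special placements in every dimension. The positive result covers every relaxation obtained by imposing semidefiniteness on blocks that cover the sensors and the edges between them, and every graph in which each sensor has a path to an anchor. Its conclusion is also stronger, and is new even for ESDP: for almost every placement, a sensor with positive trace is mispositioned by one specific solution, the analytic center. For the same placements and sufficiently small noise, a robust version of each relaxation identifies the correctly positioned sensors by their traces.

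**Key words.** Sensor network localization, semidefinite programming relaxation, individual trace, analytic center, projective transformation.

## 1 Introduction

Sensor network localization asks for the positions of points from some of their mutual distances. There are $n$ points $p_1,\dots,p_n\in\mathbb R^d$ ($d\ge1$). The first $m$ ("sensors") are unknown and the others ("anchors") are known. A measurement $d_{jk}$ of $\|p_j-p_k\|$ is available for each edge of a graph $\mathcal G=(\{1,\dots,n\},\mathcal A)$, and every edge has at least one sensor as an end. We write $\mathcal A^s$ for the set of edges between two sensors. The problem is NP-hard [13], so one commonly solves a convex relaxation. This may locate only part of the network, and the user needs to know which part.

The relaxations considered here have a common form. A *block family* $\mathcal C$ is a collection of nonempty subsets of $\{1,\dots,m\}$ such that every sensor and every edge of $\mathcal A^s$ lies in some block. The variable is $Z=(X,Y)$, where $X=(x_1\ \cdots\ x_m)\in\mathbb R^{d\times m}$ and $Y$ is symmetric of order $m$. Put $W:=Y-X^TX$, and for an anchor $k$ put $x_k:=p_k$ and $w_{jk}:=0$ for all $j$. The relaxation is
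$$
\min_Z\ \sum_{(j,k)\in\mathcal A}|\ell_{jk}(Z)-d_{jk}^2|\qquad\text{s.t.}\quad W_C\succeq0\quad\forall C\in\mathcal C,\tag{1}
$$
where $W_C$ is the principal submatrix indexed by $C$ and
$$
\ell_{jk}(Z):=\|x_j-x_k\|^2+w_{jj}-2w_{jk}+w_{kk}.
$$
Each $\ell_{jk}$ is affine in $Z$, and Schur complements turn the constraints into linear matrix inequalities. The single block $\{1,\dots,m\}$ gives the SDP relaxation of Biswas and Ye [1]. The singletons together with the edges in $\mathcal A^s$ give the ESDP relaxation of Wang, Zheng, Ye, and Boyd [16]. The maximal cliques of a chordal extension give sparse relaxations as in Kim, Kojima, and Waki [8].

Biswas and Ye proposed judging $x_i$ by its *individual trace* $\operatorname{tr}_i(Z):=w_{ii}=y_{ii}-\|x_i\|^2$. Suppose that distances are exact, and call a point in the relative interior of the solution set an *interior solution*. So and Ye [14] showed that all traces vanish at an interior SDP solution exactly when the whole network is uniquely localizable. For a single sensor, zero trace at an interior solution implies $x_i=p_i$ in every solution; see [15, Proposition 4.1] for SDP and [12, 16] for ESDP. Gouveia and Pong [6] extended this certificate to Nie's sparse sum-of-squares relaxation [10].

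The converse is harder. Pong and Tseng [12, Theorem 1] proved it for ESDP: if $x_i=p_i$ in *every* solution, then the trace of $i$ vanishes. Pong [11] obtained the same result for ESDP with lower bound constraints. Whether it holds for the SDP relaxation is asked in [12, Sections 3 and 8], and to our knowledge the question has remained open.

Call $p=(p_1,\dots,p_n)$ *generic* if its $dn$ coordinates are algebraically independent over $\mathbb Q$. Almost every $p$ is generic. This notion does not involve $\mathcal G$ or $\mathcal C$, so results for generic $p$ hold with probability one in the random radio-range model of [12, Section 7.1]. Assuming that every sensor has a path to an anchor, we make three contributions.

First, for exact distances and generic $p$, we prove the converse for every block family, and from a weaker hypothesis. It suffices that $x_i=p_i$ in *one* solution, the analytic center; see Theorem 1. In the same setting, if the possible values of $x_i$ lie in a hyperplane, then $x_i$ determines the trace by an explicit formula; see Theorem 2.

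Second, we show that genericity, which [12, Theorem 1] does not need, cannot be omitted from Theorem 1. The converse fails for SDP in every dimension, and it already fails for blocks of size three (Example 1). It fails for a planar radio-range network in general position (Example 2). In $\mathbb R^3$ it can fail for an open set of sensor positions when the anchors are special (Example 3). The statement about the analytic center needs genericity even for ESDP (Example 4).

Third, for generic $p$ and small noise, we extend the robust trace test of [12, Section 5] to every block family. We also sharpen its error bound for all $p$; see Proposition 2 and Theorem 3.

The proof in [12] perturbs a solution while the network stays fixed. We instead move the network by projective transformations, and continue the analytic center analytically until a sensor is sent to infinity. Several ingredients come from rigidity theory. Our rule for transforming displacements is modeled on the classical projective invariance of infinitesimal rigidity; see [7]. Connelly and Gortler [3] showed that dimensional rigidity is projectively invariant, whereas universal rigidity is not. Lemma 4 removes the corresponding obstacle at generic $p$. It is an analogue of the theorem of Connelly, Gortler, and Theran [4] on ruled frameworks, whose proof also perturbs a configuration by a quadratic function of its points. Generic points of semialgebraic sets are used as in Gortler and Thurston [5].

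Throughout, entries of symmetric $m\times m$ matrices whose two indices share no block play no role and are discarded. For a matrix such as $X$, $X_C$ consists of the columns indexed by $C$. We write $\langle A,B\rangle$ for the trace inner product, $\mathbf 1$ for the vector of ones, and $\operatorname{pdet}A$ for the product of the nonzero eigenvalues of $A\succeq0$. Empty products and determinants equal 1.

## 2 Trace test and analytic center for block relaxations

The following assumption is in force throughout.

**Assumption 1.** *Every sensor is joined to some anchor by a path in $\mathcal G$.*

Distances are exact in Sections 2–4. With $P:=(p_1\ \cdots\ p_m)$, the point $(P,P^TP)$ has objective value zero, so the solution set of (1) is
$$
\mathcal S(p):=\{Z\mid W_C\succeq0\ \ \forall C\in\mathcal C,\quad \ell_{jk}(Z)=\|p_j-p_k\|^2\ \ \forall(j,k)\in\mathcal A\}.
$$
We use this definition for every $p\in\mathbb R^{dn}$. Any feasible point of (1) satisfies
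$$
\|x_j-x_k\|^2+(\sqrt{w_{jj}}-\sqrt{w_{kk}})^2\le\ell_{jk}(Z)\qquad\forall(j,k)\in\mathcal A.\tag{2}
$$
By Assumption 1, the closed convex set $\mathcal S(p)$ is therefore compact.

It is convenient to measure $Z$ from the true configuration. Put
$$
E:=X-P,\qquad G:=W+E^TE=Y-X^TP-P^TX+P^TP.
$$
The map $Z\mapsto(E,G)$ is an affine bijection, and we identify $Z$ with $(E,G)$. Let $e_j$ be the $j$th column of $E$, and put
$$
s_j:=g_{jj}+2p_j^Te_j=y_{jj}-\|p_j\|^2.
$$
For an anchor $k$, we set $e_k$, $g_{jk}$ and $s_k$ to zero. The equation $\ell_{jk}(Z)=\|p_j-p_k\|^2$ then becomes
$$
g_{jj}-2g_{jk}+g_{kk}+2(p_j-p_k)^T(e_j-e_k)=0,\tag{3}
$$
or equivalently
$$
s_j+s_k=2(g_{jk}+p_j^Te_k+p_k^Te_j).\tag{4}
$$
We call these the *edge equations at $p$*.

Let $\mathcal R_C(p)\subseteq\mathbb R^C$ be the sum of the spaces $\operatorname{Range}(G_C)$ over $\mathcal S(p)$. Let $r_C(p)$ be its dimension, and let the columns of $U_C$ be an orthonormal basis of it. Let $\mathcal L(p)$ be the linear space of all $(E,G)$ that satisfy the edge equations at $p$ and for which the rows of $E_C$ and $G_C$ lie in $\mathcal R_C(p)$ for every $C$. Finally, put
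$$
M_C(E,G):=\begin{pmatrix}U_C^TG_CU_C&U_C^TE_C^T\\E_CU_C&I_d\end{pmatrix}.
$$
The Schur complement of $I_d$ in this matrix is $U_C^T(G-E^TE)_CU_C$.

**Lemma 1.** **(a)** *Suppose $(E,G)$ satisfies the edge equations at $p$ and, for every $C$, $G_C\succeq0$ and the rows of $E_C$ lie in $\operatorname{Range}(G_C)$. Then $\operatorname{Range}(G_C)\subseteq\mathcal R_C(p)$ for every $C$.*

**(b)** *We have*
$$
\operatorname{ri}\mathcal S(p)=\{(E,G)\in\mathcal L(p)\mid M_C(E,G)\succ0\ \ \forall C\in\mathcal C\}.
$$
*This set is nonempty and open in $\mathcal L(p)$. On it, $G_C$ and $W_C$ both have range $\mathcal R_C(p)$.*

*Proof.* (a) For small $\lambda>0$ we have $\lambda G_C\succeq\lambda^2E_C^TE_C$ for all $C$, so $\lambda(E,G)\in\mathcal S(p)$.

(b) On $\mathcal S(p)$ we have $G_C\succeq E_C^TE_C$, and hence $\mathcal S(p)\subseteq\mathcal L(p)$. Within $\mathcal L(p)$, the set $\mathcal S(p)$ is defined by the linear matrix inequalities $M_C\succeq0$. Averaging finitely many solutions gives a solution $(E,G)$ with $\operatorname{Range}(G_C)=\mathcal R_C(p)$ for all $C$. Since $\frac12G_C-\frac14E_C^TE_C\succeq\frac14G_C$, the point $\frac12(E,G)$ makes every $M_C$ positive definite. The interior of a strictly feasible system of linear matrix inequalities is its set of strictly feasible points. The claim about ranges follows from the Schur complement. ■

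The known sufficiency of zero trace now extends to every block family.

**Proposition 1.** *For any $p$, if $\operatorname{tr}_i(Z)=0$ for some $Z\in\operatorname{ri}\mathcal S(p)$, then $x_i=p_i$ and $\operatorname{tr}_i=0$ throughout $\mathcal S(p)$.*

*Proof.* Take a block $C\ni i$. Row $i$ of $W_C$ is zero, so coordinate $i$ vanishes on $\mathcal R_C(p)$ by Lemma 1(b). Hence $e_i=0$ and $g_{ii}=0$ on $\mathcal L(p)$. ■

The *analytic center* $Z^{\rm ac}(p)$ is the maximizer over $\operatorname{ri}\mathcal S(p)$ of
$$
\sum_{C\in\mathcal C}\ln\operatorname{pdet}W_C=\sum_{C\in\mathcal C}\ln\det M_C(E,G).\tag{5}
$$
The affine map $(E,G)\mapsto(M_C)_{C\in\mathcal C}$ is injective on $\mathcal L(p)$, so (5) is strictly concave. It tends to $-\infty$ at the relative boundary of the compact set $\mathcal S(p)$. Thus the maximizer exists and is unique. The left side of (5) shows that it depends only on the anchors and the measured distances. We denote its positions by $x_j^{\rm ac}(p)$.

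We use genericity in only one way. Call a subset of $\mathbb R^{dn}$ *definable* if it is described by a first-order formula in polynomial equations and inequalities with rational coefficients. By the Tarski–Seidenberg theorem [2], membership in such a set is determined by the signs of finitely many nonzero rational polynomials. None of them vanishes at a generic point, so
$$
\textit{every generic point of a definable set is an interior point of that set.}\tag{6}
$$
The number $r_C(p)$ is the largest rank of $W_C$ on $\mathcal S(p)$, so its level sets are definable. The interior solutions are those attaining all these ranks, and at such solutions $\operatorname{pdet}W_C$ is the sum of the principal minors of order $r_C(p)$. Since $Z^{\rm ac}(p)$ maximizes the product of these sums, rational polynomial conditions on $(p,Z^{\rm ac}(p))$ also describe definable sets.

Call $p$ *regular* if every $r_C$ is constant near $p$. The regular configurations form an open set, which contains all generic ones by (6).

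## 3 Trace test for correctly positioned sensors: necessity at generic configurations

In this section we prove a strong converse of Proposition 1. There are three steps. We first deal with parts of the graph that hang from a single node (Lemma 2). We then describe the solution sets of a family of deformed networks inside the one space $\mathcal L(p)$ (Lemmas 3–5). Finally, we continue their analytic centers to all values of the deformation parameter (Lemma 6).

Call a map $\pi$ of $\{1,\dots,n\}$ into itself a *retraction* if $\pi\circ\pi=\pi$, $\pi$ fixes every anchor, and every edge $(j,k)$ is either *fixed* ($\pi(j)=j$ and $\pi(k)=k$) or *collapsed* ($\pi(j)=\pi(k)$). The identity is a retraction. We write $H$ for the image of $\pi$.

**Lemma 2.** **(a)** *For any $p$ and any retraction $\pi$, we have $x_j^{\rm ac}(p)=x_{\pi(j)}^{\rm ac}(p)$ for all $j$.*

**(b)** *There is a retraction such that every sensor in $H$ has a neighbor in $H$ and, for every $l\in H$, each component of the subgraph induced by $H\setminus\{l\}$ contains an anchor.*

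*Proof.* (a) Let $Z=Z^{\rm ac}(p)$, and let $F$ have columns $f_j:=x_j-x_{\pi(j)}$. Define $\tilde Z$ by $\tilde x_j:=x_{\pi(j)}$ and $\tilde W:=W+F^TF$. On a fixed edge, $f_j=f_k=0$. On a collapsed edge, $\tilde x_j=\tilde x_k$ and $f_j-f_k=x_j-x_k$. In both cases $\ell_{jk}(\tilde Z)=\ell_{jk}(Z)$. Since $\tilde W_C\succeq W_C$, Lemma 1(b) shows that $\tilde Z$ is an interior solution, and its value of (5) is at least that of $Z$. By uniqueness, $\tilde Z=Z$.

(b) Choose a retraction with $|H|$ smallest. Given a sensor $j\in H$, follow a path from $j$ to an anchor. The value of $\pi$ changes along it. The first edge on which it changes is fixed, and so joins $j$ to another node of $H$.

Suppose a component $J$ of the subgraph induced by $H\setminus\{l\}$ has no anchor. Let $\varphi$ send $J$ to $l$ and fix all other nodes. Every fixed edge meeting $J$ lies in $J\cup\{l\}$. Hence $\varphi\circ\pi$ is a retraction with image $H\setminus J$, contrary to minimality. ■

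Fix a retraction $\pi$. To each $(E,G)$ we associate the numbers $\sigma_j:=s_{\pi(j)}$. They vanish at anchors, and the vector $\sigma=(\sigma_1,\dots,\sigma_m)^T$ depends linearly on $(E,G)$. The next lemma deforms a network and a solution of its edge equations together.

**Lemma 3.** *Let $(E,G)$ satisfy the edge equations at $p$. Let $b\in\mathbb R^d$ and $\tau\in\mathbb R$ be such that $h_j:=1+b^Tp_{\pi(j)}+\tau\sigma_j\ne0$ for $j=1,\dots,n$. Define*
$$
p_j':=\frac{p_j}{h_j},\qquad e_j':=\frac{e_j+\frac12\sigma_jb}{h_j},\qquad g_{jk}':=\frac{g_{jk}+\tau\sigma_j\sigma_k}{h_jh_k}.
$$
*Then $(E',G')$ satisfies the edge equations at $p'$, and its associated numbers are $\sigma_j'=\sigma_j/h_j$.*

*Proof.* For an anchor $k$ the formulas give $e_k'=0$ and $g_{jk}'=0$, as required. For $j\in H$,
$$
s_j'=\frac{g_{jj}+\tau s_j^2+2p_j^Te_j+s_jb^Tp_j}{h_j^2}=\frac{s_j}{h_j}.
$$
Since $h_j=h_{\pi(j)}$, this gives $\sigma_j'=\sigma_j/h_j$ for all $j$.

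On a collapsed edge, $h_j=h_k$ and $\sigma_j=\sigma_k$, so the left side of (3) is simply divided by $h_j^2$. On a fixed edge,
$$
\begin{aligned}
h_jh_k(s_j'+s_k')&=s_j+s_k+\kappa,\\
2h_jh_k\big(g_{jk}'+p_j'^Te_k'+p_k'^Te_j'\big)&=2\big(g_{jk}+p_j^Te_k+p_k^Te_j\big)+\kappa,
\end{aligned}
$$
where $\kappa=s_jb^Tp_k+s_kb^Tp_j+2\tau s_js_k$. Thus (4) is preserved. ■

We apply Lemma 3 first with $b=0$.

**Lemma 4.** *If $p$ is regular, then $\sigma_C\in\mathcal R_C(p)$ for all $(E,G)\in\mathcal L(p)$ and all $C\in\mathcal C$.*

*Proof.* By linearity and Lemma 1(b), we may assume that $(E,G)$ is an interior solution. Apply Lemma 3 with $b=0$ and small $\tau>0$, and put $\Lambda:=\operatorname{Diag}(h_1,\dots,h_m)$. The matrix
$$
G_C'=\Lambda_C^{-1}(G_C+\tau\sigma_C\sigma_C^T)\Lambda_C^{-1}
$$
is positive semidefinite with range $\Lambda_C^{-1}(\mathcal R_C(p)+\mathbb R\sigma_C)$. This range contains the rows of $E_C'=E_C\Lambda_C^{-1}$. Lemma 1(a) gives
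$$
\dim(\mathcal R_C(p)+\mathbb R\sigma_C)\le r_C(p').
$$
Since $p'\to p$ as $\tau\to0$, the right side equals $r_C(p)$ for small $\tau$. ■

From now on $\tau=0$. For $b\in\mathbb R^d$, put
$$
h_j:=1+b^Tp_{\pi(j)},\qquad\Lambda:=\operatorname{Diag}(h_1,\dots,h_m),\qquad E^b:=E+\tfrac12b\sigma^T.
$$
When no $h_j$ is zero, also put
$$
p_j^b:=p_j/h_j,\qquad T_b(E,G):=(E^b\Lambda^{-1},\ \Lambda^{-1}G\Lambda^{-1}).
$$
The definition of $s_j$ gives the following identity, which holds even when some $h_j$ is zero:
$$
h_js_j=g_{jj}+2p_j^Te_j^b\qquad\forall j\in H.\tag{7}
$$

**Lemma 5.** *Let $p$ be regular and $b$ sufficiently small. Then $\mathcal R_C(p^b)=\Lambda_C^{-1}\mathcal R_C(p)$ for all $C$, and $T_b$ is a linear bijection from $\mathcal L(p)$ onto $\mathcal L(p^b)$.*

*Proof.* For small $b$, the configuration $p^b$ is regular and $r_C(p^b)=r_C(p)$. Take $(E,G)\in\operatorname{ri}\mathcal S(p)$. By Lemma 4, the rows of $E_C^b$ lie in $\mathcal R_C(p)=\operatorname{Range}(G_C)$. Together with Lemma 3, this shows that $T_b(E,G)$ satisfies the hypotheses of Lemma 1(a) at $p^b$. Hence $\Lambda_C^{-1}\mathcal R_C(p)\subseteq\mathcal R_C(p^b)$, and equality holds because the dimensions agree. Lemmas 3 and 4 now give $T_b\mathcal L(p)\subseteq\mathcal L(p^b)$.

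The same construction at $p^b$ with the vector $-b$ has factors $1-b^Tp^b_{\pi(j)}=1/h_j$, so it returns $p^b$ to $p$. By the argument just given, it maps $\mathcal L(p^b)$ into $\mathcal L(p)$. It is inverse to $T_b$ because $\sigma_j'=\sigma_j/h_j$. ■

The network $p^{tb}$ ceases to exist when some $h_j$ vanishes. The next lemma shows that the optimization problem for its center, written in $\mathcal L(p)$, remains well posed for every real $t$. The proof uses Lemmas 2(b), 4 and 5.

**Lemma 6.** *Let $p$ be regular, let $\pi$ be as in Lemma 2(b), and suppose that the numbers $b^Tp_j$, $j\in H$, are distinct. There is a real analytic curve $z:\mathbb R\to\mathcal L(p)$ with the following properties.*

**(a)** *For every $t\in\mathbb R$, the point $(E,G)=z(t)$ satisfies $M_C(E^{tb},G)\succ0$ for all $C$.*

**(b)** *For small $|t|$, $T_{tb}z(t)=Z^{\rm ac}(p^{tb})$.*

*Proof.* For $z=(E,G)\in\mathcal L(p)$, consider
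$$
\Phi(t,z):=\sum_{C\in\mathcal C}\ln\det M_C(E^{tb},G)\quad\text{on}\quad\Omega_t:=\{z\in\mathcal L(p)\mid M_C(E^{tb},G)\succ0\ \ \forall C\}.
$$
The set $\Omega_t$ is open and convex in $\mathcal L(p)$. It is nonempty, since it contains all sufficiently small positive multiples of a given interior solution. We claim that, for every $t$,
$$
z\in\mathcal L(p),\quad E^{tb}=0,\quad G_C\succeq0\ \ \forall C\qquad\Longrightarrow\qquad z=0.\tag{8}
$$

To prove this, write $h_j=1+tb^Tp_j$ for $j\in H$. For these $j$, the hypothesis gives $e_j=-\frac t2s_jb$. By (7) and (4),
$$
g_{jj}=h_js_j\quad(j\in H),\qquad 2g_{jk}=h_ks_j+h_js_k\quad\text{on fixed edges}.
$$
The inequality $g_{jk}^2\le g_{jj}g_{kk}$ becomes $(h_ks_j-h_js_k)^2\le0$. Hence
$$
h_ks_j=h_js_k\quad\text{on fixed edges}.\tag{9}
$$
At most one $h_j$ with $j\in H$ is zero, so we can choose $l\in H$ with $h_j\ne0$ on $H\setminus\{l\}$. By (9), $s_j/h_j$ is constant on each component of the subgraph induced by $H\setminus\{l\}$. Each component contains an anchor, so $s_j=0$ on $H\setminus\{l\}$. If $l$ is an anchor, then $s_l=0$. Otherwise $l$ has a neighbor in $H$, and (9) again gives $s_l=0$.

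Thus $\sigma=0$ and $E=0$. Now (3) and $G_C\succeq0$ give $g_{jj}=g_{kk}$ on every edge. By Assumption 1 the diagonal of $G$ vanishes, and so $G=0$. This proves (8).

The linear part of the affine map $z\mapsto M_C(E^{tb},G)$ has a zero lower right block. If it is positive semidefinite at $z$, then $E_C^{tb}U_C=0$ and $G_C\succeq0$. By Lemma 4 the rows of $E_C^{tb}$ lie in $\mathcal R_C(p)$, so $E_C^{tb}=0$. By (8), the linear parts are therefore all positive semidefinite only at $z=0$. This has two consequences. The closure of $\Omega_t$ contains no ray, so $\Omega_t$ is bounded. Also, the linear parts are jointly injective, so $\nabla_z^2\Phi$ is negative definite.

Since $\Phi(t,\cdot)$ tends to $-\infty$ at the boundary of $\Omega_t$, it has a unique critical point $z(t)$, which is its maximizer. The function $\Phi$ is analytic on the open set $\{(t,z)\mid z\in\Omega_t\}$. The analytic implicit function theorem and uniqueness show that $z(t)$ is analytic at every $t\in\mathbb R$. This proves (a).

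For (b), let $|t|$ be small and apply Lemma 5 to $tb$. The columns of $B_C:=\Lambda_C^{-1}U_C$ form a basis of $\mathcal R_C(p^{tb})$. The matrix $W'$ belonging to $T_{tb}z$ satisfies
$$
W_C'=B_CN_CB_C^T,\qquad N_C:=U_C^T\big(G-(E^{tb})^TE^{tb}\big)_CU_C.
$$
By Lemma 1(b), $T_{tb}$ maps $\Omega_t$ onto $\operatorname{ri}\mathcal S(p^{tb})$. On $\Omega_t$ we have
$$
\operatorname{pdet}W_C'=\det(B_C^TB_C)\,\det M_C(E^{tb},G).
$$
Hence (5), taken at $p^{tb}$, differs from $\Phi(t,z)$ by a term independent of $z$, and the maximizers correspond. ■

Our main result follows by combining Lemmas 2 and 6 with the identity (7) at a zero of $h_j$.

**Theorem 1.** *Let $p$ be generic, let the distances be exact, and let $\mathcal C$ be any block family. Under Assumption 1, the following are equivalent for each sensor $i$.*

**(a)** $\operatorname{tr}_i(Z)=0$ *for some $Z\in\operatorname{ri}\mathcal S(p)$.*

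**(b)** $\operatorname{tr}_i(Z)=0$ *for all $Z\in\mathcal S(p)$.*

**(c)** $x_i=p_i$ *for all $Z\in\mathcal S(p)$.*

**(d)** $x_i^{\rm ac}(p)=p_i$.

*Proof.* Proposition 1 shows that (a) implies (b) and (c). Clearly (b) implies (a), and (c) implies (d). Suppose that (d) holds and (a) fails. Then $p$ belongs to the definable set
$$
\mathcal B:=\{q\in\mathbb R^{dn}\mid x_i^{\rm ac}(q)=q_i,\ \ \operatorname{tr}_i(Z^{\rm ac}(q))>0\}.
$$
By (6), $p$ is an interior point of $\mathcal B$. It is also regular, and its points are distinct. We use only these three properties below. They are preserved by translating all points, since a translation shifts the positions in every solution and leaves $W$ unchanged.

Let $\pi$ be as in Lemma 2(b), and put $v:=\pi(i)$. By Lemma 2(a),
$$
x_v^{\rm ac}(q)=q_i\qquad\text{for all $q$ near $p$}.\tag{10}
$$
If $v$ were an anchor, this would give $p_v=p_i$, which is impossible. So $v$ is a sensor. Translate so that $p_v\ne0$ and, if $v\ne i$, so that $\|p_v\|<\|p_i\|$. Choose $b$ such that the numbers $b^Tp_j$ are distinct and $b^Tp_v\ne0$. Rescale it so that $b^Tp_v=-1$.

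Let $z(t)$ be the curve of Lemma 6, and let $\xi(t)$ be column $v$ of $E^{tb}$ evaluated at $z(t)$. For the vector $tb$ we have $h_i=h_v=1-t$. For small $|t|$, Lemma 6(b) and (10) give
$$
\frac{p_v+\xi(t)}{1-t}=x_v^{\rm ac}(p^{tb})=\frac{p_i}{1-t}.
$$
Since $\xi$ is analytic on $\mathbb R$, it follows that $\xi(t)=p_i-p_v$ for every $t$.

Now take $t=1$ and $(E,G)=z(1)$. Then $h_v=0$, so (7) gives $g_{vv}=-2p_v^T\xi(1)$. Therefore
$$
g_{vv}-\|\xi(1)\|^2=\|p_v\|^2-\|p_v+\xi(1)\|^2=\|p_v\|^2-\|p_i\|^2.\tag{11}
$$
Take a block $C\ni v$. The left side of (11) is diagonal entry $v$ of $(G-(E^b)^TE^b)_C$. By Lemmas 4 and 6(a), this matrix is positive semidefinite with range $\mathcal R_C(p)$.

If $v\ne i$, the right side of (11) is negative, a contradiction. If $v=i$, it is zero, so coordinate $i$ vanishes on $\mathcal R_C(p)$. Then $\operatorname{tr}_i(Z^{\rm ac}(p))=0$, which contradicts $p\in\mathcal B$. ■

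The implication (c) ⇒ (b) concerns a sensor all of whose coordinates are determined by the relaxation. Lemma 5 also gives information when only one direction is determined. The sensor then behaves as if it had a measured distance to an additional anchor.

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose that $\{x_i\mid Z\in\mathcal S(p)\}$ lies in a hyperplane of $\mathbb R^d$. Then there is a point $a\in\mathbb R^d$ such that*
$$
\operatorname{tr}_i(Z)=\|p_i-a\|^2-\|x_i-a\|^2\qquad\forall Z\in\mathcal S(p).
$$

*Proof.* Put $V(q):=\{e_i\mid(E,G)\in\mathcal L(q)\}$. By Lemma 1(b), $q_i+V(q)$ is the affine hull of $\{x_i\mid Z\in\mathcal S(q)\}$. Thus $V(p)\ne\mathbb R^d$, and $\dim V(q)$ is constant near $p$ by (6).

Suppose some element of $\mathcal L(p)$ has $e_i=0$ and $s_i\ne0$. Then the pairs $(e_i,s_i)$ fill $V(p)\times\mathbb R$. Lemma 5, with $\pi$ the identity, gives $V(p^b)=V(p)+\mathbb Rb$ for small $b$. Taking $b\notin V(p)$ contradicts the constancy of the dimension.

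Hence $s_i$ is a linear function of $e_i$ on $\mathcal L(p)$, say $s_i=2a^Te_i$. Substituting $s_i=\operatorname{tr}_i(Z)+\|x_i\|^2-\|p_i\|^2$ and $e_i=x_i-p_i$ gives the formula. ■

## 4 Trace test for correctly positioned sensors: failure at special configurations

We now show that Theorem 1 is false without genericity. In Examples 1–3, a sensor is correctly positioned by every solution but has positive trace in some solution. By Proposition 1, its trace is then positive at every interior solution.

We use two observations. First, for an edge from a sensor $j$ to an anchor located at $a$, equation (4) reads
$$
s_j=2a^Te_j.\tag{12}
$$
Second, write $W_C$ as the Gram matrix of vectors $v_j$, and put $q_j:=(x_j,v_j)$. Then $q_j^Tq_k=y_{jk}$ and $\|q_j-q_k\|^2=\ell_{jk}(Z)$. For $Z\in\mathcal S(p)$, the points $q_j$ of a clique contained in $C$ are thus an isometric image of the points $p_j$. On that clique, $e_j$ and $s_j=\|q_j\|^2-\|p_j\|^2$ are therefore affine functions of $p_j$.

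The first example shows that [12, Theorem 1], as stated for all configurations, does not extend to SDP in any dimension.

**Example 1.** Let $d\ge1$, $m=4$, and let $u$ be a unit vector. Put $p_j=ju$ for $j=1,2,3$, and $p_4=0$. Join all pairs of sensors except $(2,3)$. Join each sensor $j\le3$ to $d$ affinely independent anchors in the hyperplane $u^Ta=-1/j$. Take either the SDP relaxation or $\mathcal C=\{\{1,2,4\},\{1,3,4\}\}$.

The choice $x_j=-p_j$, $W=4\,\mathbf 1\mathbf 1^T$ preserves the distances between sensors. It has $s_j=4$ and $e_j=-2p_j$, so it satisfies (12). It is therefore a solution with $\operatorname{tr}_4=4$.

In any solution, the two collinear triangles give $q_j=q_4+j(q_1-q_4)$ in their respective blocks. Hence, for $j=1,2,3$,
$$
e_j=x_4+j(x_1-x_4-u),\qquad s_j=y_{44}+2j(y_{14}-y_{44}).
$$
By (12), $a^Te_j$ is the same for all $d$ anchors of $j$, so $e_j$ is a multiple of $u$. Then $x_4=2e_1-e_2$ is also a multiple of $u$, and (12) becomes $js_j+2u^Te_j=0$. The left side is a polynomial in $j$ of degree at most two with three roots. Its constant term $2u^Tx_4$ must vanish. Thus $x_4=p_4$ in every solution.

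The failure does not depend on collinear points or on an artificial choice of edges.

**Example 2.** Take the SDP relaxation with $d=2$ and $m=5$. For $j\le4$, let $p_j$ be the unit vector at angle $72j$ degrees, and let $p_5=0$. Let $Q$ be the rotation by $36$ degrees, and consider the four nonparallel lines
$$
\Gamma_j:=\{a\mid2a^T(Q-I_2)p_j=\eta\},\qquad j\le4.
$$
For $\eta=0$, the line $\Gamma_j$ misses $p_1,\dots,p_4$ and contains the point of norm 3 at angle $72j+18$ degrees. The squared distance from this point to $p_j$ is $10-6\cos18^\circ<5$. Its squared distance to every other sensor is at least $10-6\cos54^\circ>5$.

Fix a small $\eta>0$. Then $\Gamma_j$ contains no sensor, and it contains a segment whose points are within distance $\sqrt5$ of $p_j$ and of no other sensor. Place two anchors on each segment. Choosing them one at a time, off the other lines $\Gamma_k$ and off all lines through two earlier points, ensures that no three of the 13 points are collinear. Let $\mathcal G$ be the graph of radio range $\sqrt5$. The sensors form a clique.

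By (12), $x_j=Qp_j$ and $W=\eta\,\mathbf 1\mathbf 1^T$ define a solution with $\operatorname{tr}_5=\eta$. For any solution, there is a $3\times3$ matrix $N$ such that
$$
\binom{2e_j}{s_j}=N\binom{p_j}{1},\qquad j=1,\dots,5.
$$
For the solution just given, this is the invertible block diagonal matrix $N_0=\operatorname{Diag}(2(Q-I_2),\eta)$. For $j\le4$, the two equations (12) determine $(2e_j,s_j)$ up to a scalar. Hence $N_0^{-1}N$ has the four eigenvectors $(p_j,1)$, any three of which are independent. So $N$ is a multiple of $N_0$, and $e_5=0$.

The next example shows that, in $\mathbb R^3$, it is not enough to place only the sensors at random.

**Example 3.** Take the SDP relaxation with $d=3$, $m=13$ and $p_1=0$. For each of the three coordinate vectors $u$, we add a group of four sensors. To describe the group, order the coordinates so that $u$ comes last, and let a bar denote the first two coordinates. The four sensors are
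$$
(1,0,1),\quad(-1,0,1),\quad(0,1,2),\quad(0,-1,2),
$$
and they form a clique with sensor 1. Each of these sensors $j$ is joined to two anchors $a_j$ and $a_j+u$, where the $\bar a_j$ are, respectively,
$$
(-\tfrac12,0),\quad(\tfrac12,1),\quad(0,-\tfrac12),\quad(1,\tfrac12).
$$
The four sensors are affinely independent, $\bar a_j^T\bar p_j=-\frac12$, and the four matrices $\bar a_j\bar p_j^T$ are linearly independent.

Keep the anchors fixed, perturb all 13 sensors by arbitrary sufficiently small amounts, and move the origin to the new $p_1$. In any solution, (12) gives $u^Te_j=0$ for the four sensors of the group. Since $e_j$ is affine in $p_j$ on the clique, $u^Te_1=0$. The three groups together give $x_1=p_1$.

For each group, consider the four linear equations $2\bar a_j^T(\bar A-I_2)\bar p_j=1$ in $\bar A\in\mathbb R^{2\times2}$. Before the perturbation this system is nonsingular with solution $0$, so afterwards it has a solution near $0$. Put $A:=\operatorname{Diag}(\bar A,1)$, and for the five sensors of the clique put
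$$
q_j:=\big(Ap_j,\ 1,\ (I_3-A^TA)^{1/2}p_j\big)\in\mathbb R^7.
$$
The three groups give the same point $q_1=(0,1,0)$. Define $Z$ by $x_j=Ap_j$ and $y_{jk}=q_j^Tq_k$. Then $W\succeq0$, distances within each clique are preserved, $s_j=1$, and (12) holds. Thus $Z$ is a solution with $\operatorname{tr}_1(Z)=1$.

For ESDP, statements (a)–(c) of Theorem 1 are equivalent without genericity by [12]. This is not so for (d).

**Example 4.** Let $p_1=(0,1)$ and $p_2=(0,0)$ be sensors. Join sensor 1 to sensor 2 and to anchors at $(\pm1,0)$. The map $(X,Y)\mapsto(-X,Y)$ preserves the ESDP solution set and the function (5). By uniqueness, $x_2^{\rm ac}(p)=0=p_2$. However, sensor 2 can be rotated about $p_1$, so (c) fails.

## 5 Robust block relaxations

Now let $d_{jk}^2=\|p_j-p_k\|^2+\delta_{jk}$. Traces of solutions of (1) can be misleading under arbitrarily small noise [12, Example 2]. Following Pong and Tseng, we choose tolerances $\rho_{jk}>|\delta_{jk}|$, written $|\delta|<\rho$, and consider
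$$
\mathcal S^{\rho,\delta}:=\{Z\mid W_C\succeq0\ \ \forall C\in\mathcal C,\quad|\ell_{jk}(Z)-d_{jk}^2|\le\rho_{jk}\ \ \forall(j,k)\in\mathcal A\}.
$$
This convex set contains $\mathcal S(p)$ and is compact by (2). It also contains the point with $X=P$ and $W=\epsilon I_m$ for small $\epsilon>0$. Hence $\sum_C\ln\det W_C$ has a unique maximizer $Z^{\rho,\delta}$ on it. Put $\nu:=\sum_{C\in\mathcal C}|C|$. For SDP, $\nu=m$. For ESDP, $\nu=2|\mathcal A^s|+m$ and $Z^{\rho,\delta}$ is the point studied in [12, Section 5].

The following bound comes from the usual first-order argument for analytic centers (see [9]), applied to the matrix identity in [12, Lemma 4].

**Proposition 2.** *For any $p$, any $|\delta|<\rho$ and any $Z\in\mathcal S^{\rho,\delta}$,*
$$
\sum_{C\in\mathcal C}\ \max_{i\in C}\ \frac{\operatorname{tr}_i(Z)+\|x_i-x_i^{\rho,\delta}\|^2}{\operatorname{tr}_i(Z^{\rho,\delta})}\le\nu.\tag{13}
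$$

*Proof.* Write $Z^*=Z^{\rho,\delta}$ and $F=X-X^*$. The $W$-matrix of $(1-\alpha)Z^*+\alpha Z$ is
$$
(1-\alpha)W^*+\alpha W+\alpha(1-\alpha)F^TF.
$$
The derivative of the objective at $\alpha=0$ is nonpositive, so
$$
\sum_{C\in\mathcal C}\big\langle(W_C^*)^{-1},(W+F^TF)_C\big\rangle\le\nu.
$$
For $A\succ0$ and $B\succeq0$ we have $B\preceq\langle A^{-1},B\rangle A$, and hence $b_{ii}/a_{ii}\le\langle A^{-1},B\rangle$. Applying this to each block gives (13). ■

Take $Z=(P,P^TP)$ and put $\theta_i:=\|x_i^{\rho,\delta}-p_i\|^2/\operatorname{tr}_i(Z^{\rho,\delta})$. Then (13) gives $\theta_i\le\nu$, which for ESDP is [12, Theorem 4(b)]. It also shows that, for ESDP, these ratios are bounded on average independently of the size of the network. Indeed, if $n_i$ is the number of sensors adjacent to $i$, then $\max(\theta_i,\theta_j)\ge\frac12(\theta_i+\theta_j)$ yields
$$
\sum_{i=1}^m(1+n_i)\,\theta_i\le2\sum_{i=1}^m(1+n_i).
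$$

Theorem 1 and Proposition 2 give the robust trace test for all block families, including SDP.

**Theorem 3.** *Let $p$ be generic, let Assumption 1 hold, and let $\mathcal C$ be any block family. Put $\mathcal I:=\{i\le m\mid x_i^{\rm ac}(p)=p_i\}$.*

**(a)** *If $i\in\mathcal I$, then $\operatorname{tr}_i(Z^{\rho,\delta})\to0$ and $x_i^{\rho,\delta}\to p_i$ as $\rho\to0$ with $|\delta|<\rho$.*

**(b)** *If $i\notin\mathcal I$, then $\operatorname{tr}_i(Z^{\rho,\delta})\ge\operatorname{tr}_i(Z^{\rm ac}(p))/\nu>0$ whenever $|\delta|<\rho$.*

*Consequently there is an $\eta>0$, depending on the network and on $\mathcal C$, such that $\mathcal I=\{i\mid\operatorname{tr}_i(Z^{\rho,\delta})<\eta\}$ whenever $|\delta|<\rho$ and $\rho$ is sufficiently small.*

*Proof.* (a) On every edge, $\big|\ell_{jk}(Z^{\rho,\delta})-\|p_j-p_k\|^2\big|\le2\rho_{jk}$. By (2), the points $Z^{\rho,\delta}$ stay bounded as $\rho\to0$, and all their cluster points lie in $\mathcal S(p)$. By Theorem 1, $\operatorname{tr}_i=0$ and $x_i=p_i$ on that set.

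(b) Apply (13) with $Z=Z^{\rm ac}(p)$. Its $i$th trace is positive by Proposition 1.

For the last assertion, take any positive $\eta$ below all the lower bounds in (b). ■

## 6 Extensions and open questions

The equivalence of (a)–(c) in Theorem 1 survives the addition of finitely many linear inequalities that hold strictly at $(P,P^TP)$, such as strictly satisfied distance bounds. The new solution set agrees with $\mathcal S(p)$ near that point, so it has the same affine hull and its interior solutions are interior solutions of $\mathcal S(p)$.

Example 3 uses three dimensions. In the plane, are (a)–(c) equivalent for arbitrary fixed anchors and almost every placement of the sensors? Does Theorem 1 have an analogue for the sum-of-squares relaxation of [6, 10]? Lemma 3 has no evident counterpart for moments of degree four. Finally, Theorem 1 shows that the analytic center mispositions a sensor of positive trace, but not by how much. Is there a lower bound on this error, in terms of the trace, that holds with high probability for random networks?
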